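# Local Planning without Restarts: What Truncation Buys under Low Inherent Bellman Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Confident-LSVI [Hao et al., 2022] plans with local access to a simulator. It restarts whenever its coreset grows, and it validates its output with long rollouts. We ask whether these two steps are necessary. The answer depends on a detail of its assumption: value functions are *truncated* before the Bellman operator is applied. Let $d$ be the feature dimension and $H$ the effective horizon. With truncation, neither step is needed. One breadth-first sweep, using the optimal $\widetilde\Theta(\min\{d,H\})$ rounds of parallel queries, improves both the query cost and the misspecification error of Confident-LSVI. Without truncation, both steps are needed, even at zero inherent Bellman error. Query-efficient planning then takes $\widetilde\Theta(\min\{d,H\})$ restarts, and $\Omega(H)$ rounds even in polylogarithmic dimension. We nearly match the last bound: for every fixed $\alpha>0$, polynomially many queries in $\widetilde O(H^{1+\alpha})$ rounds suffice, whatever the dimension.

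## 1 Introduction

A planner with *local access* may query a simulator at any state that it has already seen. Such planners are usually compared by their number of queries. When many copies of the simulator run side by side, two other costs matter:

- *Rounds.* This is the number of sequential batches of one-step queries. A rollout of length $H$ takes $H$ rounds, however many processors are available.
- *Restarts.* This is the number of times the planner goes back to a shallower part of its search tree. A planner without restarts is a beam search.

Confident-LSVI [Hao et al., 2022] is query-efficient under low inherent Bellman error (IBE). It may restart $\widetilde O(d)$ times, each time after a full-length rollout check, so its analysis gives $\widetilde O(dH)$ rounds. We ask whether these costs belong to the algorithm or to the problem.

Hao et al. define the IBE through backups of truncated linear functions, whereas the usual notion of linear Bellman completeness has no truncation. We show that this difference decides the question. For planners with polynomially many queries, our results are as follows.

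| | Truncated IBE | Untruncated completeness |
|---|---|---|
| Restarts | $0$ | $\widetilde\Theta(\min\{d,H\})$ |
| Rounds, lower bound | $\Omega(\min\{d,H\})$ | $\Omega(H)$ once $d\ge\log^2H$ |
| Rounds, upper bound | $\widetilde O(\min\{d,H\})$ | $\widetilde O(H^{1+\alpha})$ for any fixed $\alpha>0$ |

The reason for the gap is that untruncated completeness constrains only means. It cannot distinguish a unit feature that appears with probability $p$ from a feature of size $p$ that always appears. A planner can amplify the first by resampling, but not the second. Truncated functions detect tails, and so they separate the two cases.

## 2 Related Work

**Local access** Yin et al. [2022] and Hao et al. [2022] combine coresets with rollouts and restarts. Weisz et al. [2022] avoid discarding earlier work, but still return to old core states and roll out from them. Mhammedi et al. [2024] treat general function classes. These works bound queries, not rounds.

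**Linear Bellman completeness** Zanette et al. [2020] established statistical tractability. Efficient online algorithms are known for few actions [Golowich and Moitra, 2024a], for deterministic transitions [Wu et al., 2025, Mhammedi et al., 2026], and in general [Fan, 2026]. Golowich and Moitra [2024a] and Wu et al. [2025] point out that truncation breaks the linearity of backups, which obstructs standard analyses. Our lower bounds turn this obstacle into an information-theoretic separation.

**Limited adaptivity** Huang et al. [2022] and Zhang et al. [2025] learn linear MDPs with $O(H)$ deployments. Qiao et al. [2023] use $\widetilde O(dH)$ policy switches under low IBE. A deployment consists of whole episodes, so these bounds give order $H^2$ and $dH^2$ rounds. Huang et al. also prove deployment lower bounds for linear MDPs. Theorem 5.2 shows that local access removes the need for repeated passes there, so our restart lower bound requires a different mechanism.

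## 3 Problem Setting

**Infinite-horizon MDP** The MDP has a countable state space, a finite action set $\mathcal A$, a kernel $P$, rewards in $[0,1]$ with mean $R$, a discount $\gamma$, and an initial state $s_0$. Write $x=(s,a)$ and $Pf(x)=\mathbb E[f(s')\mid x]$. For a target accuracy $\varepsilon\in(0,H]$, set
$$H=\frac1{1-\gamma},\qquad N=\lceil H\ln(2H/\varepsilon)\rceil .$$
Rewards from step $N$ onward contribute at most $\varepsilon/2$ to any value. A policy $\pi$, possibly non-stationary, is $\varepsilon$-optimal if $V^*(s_0)-V_\pi(s_0)\le\varepsilon$.

**Linear function approximation** Features satisfy $\phi(x)\in\mathbb R^d$ and $\|\phi(x)\|_2\le1$. Write $\|v\|_\Sigma=\sqrt{v^\top\Sigma v}$ and
$$Q_v=\phi^\top v,\qquad U_v(s)=\max_aQ_v(s,a),\qquad \bar U_v=\min\{H,\max\{0,U_v\}\}.$$

**Definition 3.1** (Truncated IBE [Hao et al., 2022])**.** For a known $b>0$,
$$\mathcal I=\sup_{v\in\mathbb R^d}\ \min_{\|w\|_2\le b}\ \|Q_w-R-\gamma P\bar U_v\|_\infty .$$

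**Definition 3.2** (Untruncated completeness)**.** For a known $B\ge1$, the MDP is *$B$-complete* if $R$ and all $PU_v$ are linear in $\phi$, and every linear function $Q$ equals $Q_w$ for some $\|w\|_2\le B\|Q\|_\infty$.

Definition 3.2 is the discounted form of the assumption in Fan [2026].

**Remark 3.3.** The condition $\mathcal I=0$ does not force a linear MDP. Let the states be pairs $(y,z)\in\{1/k,\dots,1\}^2$, with two actions of features $(1,-y)/\sqrt2$ and $(1,z)/\sqrt2$. Give the next state uniform marginals and a coupling that depends arbitrarily on $x$. Each $\bar U_v$ depends on only one coordinate, so $P\bar U_v$ is constant. Linear rewards then give $\mathcal I=0$, although $P$ can have rank $k$ or more.

**Rounds and restarts** A query at $(s,a)$, with $s$ already observed, returns an independent reward and next state. A *round* is a batch of queries at states observed before the batch. The state $s_0$ has depth $0$, and a query at depth $t$ returns a state of depth $t+1$. A *restart* is a query whose depth is smaller than that of the preceding query.

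## 4 Algorithms

For a set $\mathcal C$ of pairs, let $\Sigma_{\mathcal C}=\lambda I+\sum_{x\in\mathcal C}\phi(x)\phi(x)^\top$. A state is *covered* if $\|\phi(s,a)\|_{\Sigma_{\mathcal C}^{-1}}\le1$ for every $a$. The routine Cover$(\mathcal C,X)$ scans the pairs in $X\times\mathcal A$ and adds to $\mathcal C$ each pair that currently violates this inequality. Afterwards all of $X$ is covered. We abbreviate $\Sigma_t=\Sigma_{\mathcal C_t}$.

**With truncation** Sweep-LSVI queries each core pair only when it is discovered. Value iteration starts after the last query.

**Algorithm 1** Sweep-LSVI

1. Set $\mathcal C_{-1}=\emptyset$ and $\mathcal C_0=\text{Cover}(\emptyset,\{s_0\})$.
2. For $t=0,\dots,N-1$:
   - In one round, query each $x\in\mathcal C_t\setminus\mathcal C_{t-1}$ exactly $m$ times, obtaining $(r_x^i,s_x^i)_{i\le m}$.
   - Set $\mathcal C_{t+1}=\text{Cover}(\mathcal C_t,\text{the returned states})$.
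3. Set $w_N=0$. For $t=N-1,\dots,0$, set
$$w_t=\Sigma_t^{-1}\sum_{x\in\mathcal C_t}\phi(x)\,\frac1m\sum_{i=1}^m\big(r_x^i+\gamma\bar U_{w_{t+1}}(s_x^i)\big).$$
4. Return the policy that is greedy for $Q_{w_t}$ at step $t<N$ and arbitrary afterwards.

**Without truncation** We first turn the rewards into a terminal objective. Add absorbing states *win* and *lose*, with features $e_{d+1}$ and $0$. After each query, keep the next state with probability $\gamma$. Otherwise move to *win* with probability equal to the observed reward, and to *lose* with the remaining probability.

On the original pairs, the backup of $U_v$ becomes $\gamma PU_{v_{1:d}}+(1-\gamma)Rv_{d+1}$. Completeness is therefore preserved with parameters $d+1$ and $B+1$, which we rename $d$ and $B$. With $u_\star$ the feature of *win*,
$$\mathbb E^\pi[u_\star^\top\phi(s_N,a_N)]=\frac1H\,\mathbb E^\pi\sum_{t<N}\gamma^tr_t, \tag{4.1}$$
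where the right side refers to the original MDP. It suffices to maximize (4.1) within $\varepsilon/(2H)$.

At depth $t$, *rule $v$* acts greedily for $Q_{v+\xi}$, with fresh noise $\xi\sim\mathcal N(0,\eta^2\Sigma_t^{-1})$. Let $\psi_{t,v}(s)$ be the mean feature it selects at $s$. The *baseline* policy uses rule $0$ at every depth. *Batch $t$* consists of $m$ baseline trajectories up to depth $t$ from each $x\in\mathcal C_i$, for every $i<t$. Different batches use separate queries.

Fix an integer $\ell$ and let $k=\lceil(N+1)^{1/\ell}\rceil$. Let $g(t)$ be $t$ with its last nonzero base-$k$ digit set to zero. The routines Span and Opt, defined in Appendix A.4, make no queries.

**Algorithm 2** Hop-PSDP

1. Set $\mathcal C_0=\text{Cover}(\emptyset,\{s_0\})$.
2. For $t=1,\dots,N$:
   - For each $x\in\mathcal C_{g(t)}$, compute a set of policies $\text{Span}_{t-1}(x)$ from batch $t-1$.
   - In parallel, run each of these policies $m$ times from its pair $x$ to depth $t$.
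   - Set $\mathcal C_t=\text{Cover}(\emptyset,\text{the endpoints})$.
   - In one round, advance batches $t,\dots,N$ to depth $t$.
3. Return $\text{Opt}_N(u_\star)$, computed from batch $N$.

## 5 Analysis

We use the following bound on the size of a coreset.

**Lemma 5.1** (Hao et al. [2022], Lemma 5.1)**.** Let $z_1,\dots,z_n$ lie in the unit ball of $\mathbb R^d$, and suppose $z_j^\top(\lambda I+\sum_{i<j}z_iz_i^\top)^{-1}z_j>1$ for all $j$. Then $n\le D:=4d\ln(2+2/\lambda)$.

**Theorem 5.2** (One sweep suffices with truncation)**.** Let $\lambda=(\varepsilon/(200Hb))^2$, and let $m$ be the least positive integer such that
$$m\ge160^2\,\iota H^4/\varepsilon^2,\qquad \iota:=D+d\ln\big(1+4D\sqrt{m/\lambda}\big)+\ln(2/\delta).$$
Sweep-LSVI makes no restart and uses at most $\min\{D,N\}$ rounds. With probability at least $1-\delta$, its output satisfies
$$V^*(s_0)-V_\pi(s_0)\le\varepsilon+60\sqrt D\,H\,\mathcal I .$$

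**Theorem 5.3** (Lower bounds)**.** Let $d\ge6$, $H\ge2$, $\varepsilon\le H/40$ and $k_0=\min\{\lfloor d/2\rfloor-2,\lfloor H\rfloor\}$. Consider a planner that uses at most $n$ queries, $L$ rounds and $J$ restarts. Suppose it is $\varepsilon$-optimal with probability at least $3/4$ on every two-action MDP in a class.

(a) For the class with $\mathcal I=0$ and $b=H\sqrt d$, we have $L>k_0$.

(b) For the $\sqrt d$-complete class, we have $L>k_0$ and $n\ge\frac14\big(\lfloor H\rfloor/(eL)\big)^{k_0}$.

(c) For the $\sqrt d$-complete class, we have $J+1\ge c\min\{d,H\}/\ln^3(2n)$, where $c>0$ is universal.

**Theorem 5.4** (Nearly linear depth without truncation)**.** Suppose the MDP is $B$-complete and $1\le\ell\le\lceil\log_2(N+1)\rceil$. For a large universal constant $C$, set
$$\kappa=CdBNH/\varepsilon,\qquad\eta=\kappa^{-3\ell-2},\qquad\zeta=\eta^3\kappa^{-6},\qquad\lambda=\zeta^2 .$$
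With a suitable $m=\kappa^{O(\ell)}\ln(2/\delta)$, Hop-PSDP is $\varepsilon$-optimal with probability at least $1-\delta$. It uses $O(\ell N^{1+1/\ell})$ rounds, at most $N$ restarts, and $\kappa^{O(\ell)}\ln(2/\delta)$ queries.

**Query cost** Sweep-LSVI makes at most $Dm=\widetilde O(d^2H^4/\varepsilon^2)$ queries and does not need to know $\mathcal I$. Hop-PSDP makes polynomially many queries for each fixed $\ell$. The largest $\ell$ gives $O(N\log N)$ rounds with quasi-polynomially many queries. None of these bounds depends on $|\mathcal A|$.

**Restart cost** Theorem 5.4 uses $\widetilde O(H)$ restarts. A routine adaptation of global optimism uses $\widetilde O(d)$ (Lemma B.1). Hence Theorem 5.3(c) is tight up to logarithmic factors.

**Computational cost** Sweep-LSVI needs only least squares and maximization over actions, so it runs in polynomial time. For fixed $\ell$, Hop-PSDP computes polynomially many Gaussian averages, eigendecompositions and solutions of convex feasibility problems.

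### 5.1 Comparison to Existing Results

- *Comparison to Hao et al. [2022].* Theorem 5.2 uses the same assumption. Besides removing restarts and rollouts, it lowers the query cost from $\widetilde O(d^3H^7/\varepsilon^2)$ and the misspecification term from $\widetilde O(\sqrt dH^2\mathcal I)$. The last gain uses a non-stationary policy, an idea of Scherrer and Lesner [2012].
- *Comparison to low-adaptivity algorithms.* To our knowledge, Theorem 5.4 is the first dimension-free round bound under linear Bellman completeness that is subquadratic in the horizon.
- *Borrowed tools.* Hop-PSDP uses policy search by dynamic programming [Bagnell et al., 2003] and spanners of mean features [Awerbuch and Kleinberg, 2008, Mhammedi et al., 2023]. Perturbed greedy policies with a convex critic appear in Golowich and Moitra [2024b]. The digit schedule is that of Fenwick [1994], in base $k$.

## 6 Proof Sketch

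We state the main lemmas here. Appendix A contains the complete proofs.

**Step 1: What one sweep certifies** Let $\nu=H\sqrt{\iota/m}$.

**Lemma 6.1.** With probability at least $1-\delta$, Sweep-LSVI satisfies the following for all $t<N$.

(i) Some $e_t$ with $\|e_t\|_{\Sigma_t}\le3\nu+b\sqrt\lambda+\sqrt D\mathcal I$ satisfies $\|R+\gamma P\bar U_{w_{t+1}}-Q_{w_t}-Q_{e_t}\|_\infty\le\mathcal I$.

(ii) If $\|u\|_{\Sigma_{t+1}}\le1$, then $H\sum_{x\in\mathcal C_t}P(U_u(s')>2\mid x)\le\nu$.

**Step 2: Truncation stops errors from compounding** Extrapolating from a coreset can multiply an error by $\sqrt D$ at every step. With truncation, we can split an error into a constant and a tail, and extrapolate only the tail.

**Lemma 6.2.** On the event of Lemma 6.1, let $\beta>0$ and $\|u\|_{\Sigma_{t+1}}\le\beta$. Then some $z$ satisfies
$$\gamma P\bar U_u\le4\beta+4\mathcal I+Q_z\ \text{ everywhere},\qquad\|z\|_{\Sigma_t}\le\nu+4b\sqrt\lambda+4\sqrt D\mathcal I .$$

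The bound on $z$ does not depend on $\beta$. Theorem 5.2 follows by backward induction.

**Step 3: Noise confines control to known directions** Without truncation we have no control over tails. Instead, the noise ensures that changing the rule moves the mean feature only in directions that the coreset has measured. This holds even at uncovered states.

Let $\mathcal L$ be the space of bounded state functions $f$ for which $Pf$ is linear in $\phi$.

**Lemma 6.3.** The coordinates of $\psi_{t,v}$ belong to $\mathcal L$. At every state and for all $v,v',e$,
$$(v-v')^\top(\psi_{t,v}-\psi_{t,v'})\ge0,\qquad|e^\top(\psi_{t,v}-\psi_{t,v'})|\le\|e\|_{\Sigma_t}\|v-v'\|_2/\eta .$$

As a result, the baseline batches suffice to evaluate and optimize sequences of rules. Call a policy *tame* if all its rules have norm at most $B$.

**Lemma 6.4** (One hop)**.** With probability at least $1-\delta$, the output of Hop-PSDP is within $\eta$ of every tame policy for (4.1), and the following holds for all $1\le t\le N$ and all tame $\pi$. Let $f\in\mathcal L$ satisfy $|f|\le1$ everywhere and $|f|\le\alpha$ on the states covered by $\mathcal C_t$. Then
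$$f'(s)=\mathbb E^\pi[f(s_t)\mid s_{g(t)}=s]$$
belongs to $\mathcal L$, and $|f'|\le\kappa^3(\alpha+4B\eta)$ on the states covered by $\mathcal C_{g(t)}$.

Every depth is at most $\ell$ hops from $0$. Errors are therefore amplified $\ell$ times rather than $N$ times.

**Step 4: Hard instances** The states of our hard MDPs are distributions over the nodes of a small MDP. A slow chain keeps the reward exponentially small until depth $\Omega(H)$. A sequence of hidden keys makes a forward-moving planner lose a constant fraction of its mass at each key, and only a restart can recover it.

## 7 Discussion

Truncation in the definition of the IBE changes what a planner must do. With it, beam search is enough. Without it, long trajectories and repeated backtracking are unavoidable.

Several gaps remain. We do not know whether $\widetilde O(H)$ rounds and polynomially many queries can be achieved together without truncation. Theorem 5.4 assumes exact completeness, and its exponents are not optimized. The query cost of Sweep-LSVI is a factor $H$ above the lower bound of Weisz et al. [2022] for linear MDPs.

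## A Proofs

We use two standard facts. A ball of radius $a$ in $\mathbb R^d$ has a $\rho$-net of size at most $(1+2a/\rho)^d$. Both $U_v(s)$ and $\bar U_v(s)$ are $1$-Lipschitz in $v$.

### A.1 Proof of Lemma 6.1

List the core pairs as $x_1,x_2,\dots$ in order of insertion. Each $x_j$ is determined by the samples of its predecessors, and its own samples are fresh.

(i) Let $\chi_j(v)$ be the sampling error of the average of $r+\gamma\bar U_v(s')$ at $x_j$. These targets lie in $[0,H]$, so $\chi_j(v)$ is conditionally sub-Gaussian with variance proxy $H^2/(4m)$. Hence $\mathbb E[\exp(m\chi_j(v)^2/H^2)\mid\text{past}]\le\sqrt2$, and Markov's inequality gives
$$\Pr(\|\chi(v)\|_2>\nu)\le2^{D/2}e^{-\iota}.$$
Take a union bound over an $H/\sqrt{mD}$-net of the ball of radius $H\sqrt{D/\lambda}$. Each $\chi_j$ is $2$-Lipschitz. So with probability at least $1-\delta/2$, we have $\|\chi(v)\|_2\le\nu+2H/\sqrt m\le3\nu$ throughout the ball.

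The feature matrix $\Phi$ of $\mathcal C_t$ satisfies $\|\Sigma_t^{-1}\Phi^\top y\|_{\Sigma_t}\le\|y\|_2$ for all $y$. In particular, every $w_t$ lies in the ball above. Let $\bar w$ attain the minimum in Definition 3.1 for $v=w_{t+1}$, and put $e_t=\bar w-w_t$. The regression targets differ from $\Phi\bar w$ by a vector $y$ with $\|y\|_2\le3\nu+\sqrt D\mathcal I$. The identity $e_t=\Sigma_t^{-1}(\lambda\bar w-\Phi^\top y)$ gives the claim.

(ii) Fix $u_0$ in a $\frac12$-net of the ball of radius $\lambda^{-1/2}$, and let $p_j=P(U_{u_0}>3/2\mid x_j)$. The products
$$\prod_{i\le j}e^{mp_i}\,\mathbf 1\{\text{all samples from }x_i\text{ have }U_{u_0}\le3/2\}$$
form a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta/2$ they stay below $e^\iota$ for all $j$ and all $u_0$.

Let $\|u\|_{\Sigma_{t+1}}\le1$, and let $u_0$ be the nearest net point. Every state sampled from $\mathcal C_t$ is covered by $\mathcal C_{t+1}$, so it has $U_u\le1$ and $U_{u_0}\le3/2$. Also, $U_u>2$ implies $U_{u_0}>3/2$. Therefore
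$$\sum_{x\in\mathcal C_t}P(U_u>2\mid x)\le\iota/m\le\nu/H.\qquad\square$$

### A.2 Proof of Lemma 6.2 and Theorem 5.2

Put $v=Hu/(4\beta)$ and $G=2\bar U_v-\bar U_{2v}$. Then $0\le G\le H$, with $G=0$ where $U_u\le2\beta$ and $G=H$ where $U_u\ge4\beta$. Hence $\bar U_u\le4\beta+G$. Moreover,
$$\gamma PG=2(R+\gamma P\bar U_v)-(R+\gamma P\bar U_{2v})-(R+\gamma P\bar U_0).$$
Definition 3.1 thus provides $z$ with $\|z\|_2\le4b$ and $\|\gamma PG-Q_z\|_\infty\le4\mathcal I$. Lemma 6.1(ii), applied to $u/\beta$, gives $\sum_{x\in\mathcal C_t}PG(x)\le\nu$. So $\|z\|_{\Sigma_t}\le4b\sqrt\lambda+\nu+4\sqrt D\mathcal I$, which proves Lemma 6.2.

For the theorem, set
$$\beta=4\nu+5b\sqrt\lambda+5\sqrt D\mathcal I,\qquad c=H(4\beta+5\mathcal I).$$
Let $V_t^*,Q_t^*$ and $V_t^\pi,Q_t^\pi$ be the discounted values of steps $t,\dots,N-1$ under the optimal and returned policies. We claim that there are $u_t,u_t'$ of $\Sigma_t$-norm at most $\beta$ such that, at every state,
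$$V_t^*-\bar U_{w_t}\le c+\bar U_{u_t},\qquad\bar U_{w_t}-V_t^\pi\le c+\bar U_{u_t'}. \tag{A.1}$$

For $t=N$, take both vectors to be zero. Given (A.1) at $t+1$, let $z,z'$ come from Lemma 6.2 applied to $u_{t+1},u'_{t+1}$. Put $u_t=z+e_t$ and $u_t'=z'-e_t$. Both have $\Sigma_t$-norm at most $\beta$. Since $\gamma c+4\beta+5\mathcal I=c$, Lemma 6.1(i) gives
$$Q_t^*-Q_{w_t}\le c+Q_{u_t},\qquad Q_{w_t}-Q_t^\pi\le c+Q_{u_t'} .$$
Evaluate the first inequality at an optimal action and the second at the greedy action. This gives (A.1) with $U$ in place of $\bar U$. Because $V_t^*$ and $V_t^\pi$ lie in $[0,H]$, truncating $U_{w_t}$ does not increase the positive part of either left side, and makes each at most $H$. Hence (A.1) holds at $t$.

The state $s_0$ is covered by $\mathcal C_0$, so $\bar U_{u_0}(s_0)$ and $\bar U_{u_0'}(s_0)$ are at most $\beta$. Adding the two inequalities,
$$V_0^*(s_0)-V_0^\pi(s_0)\le2c+2\beta\le10H(\beta+\mathcal I)\le\varepsilon/2+60\sqrt DH\mathcal I .$$
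Later rewards add at most $\varepsilon/2$. Finally, all queries in iteration $t$ have depth $t$, and each nonempty round uses a new core pair. $\square$

### A.3 Proof of Lemma 6.3

Fix $s$. The function $F(v)=\mathbb E\,U_{v+\xi}(s)$ is smooth and convex, with gradient $\psi_{t,v}(s)$. The first inequality is the monotonicity of this gradient.

Differentiating the Gaussian density, as in Abernethy et al. [2014], gives
$$\nabla F(v)=\eta^{-2}\,\mathbb E[U_{v+\xi}(s)\,\Sigma_t\xi],\qquad\nabla^2F(v)=\eta^{-2}\,\mathbb E[\phi(s,a_{v+\xi})\,\xi^\top\Sigma_t],$$
where $a_{v+\xi}$ is the greedy action. By the first formula and Fubini's theorem, each coordinate of $P\psi_{t,v}$ is an integral of linear functions, and is therefore linear.

By the second formula, $|z^\top\nabla^2F\,e|\le\|z\|_2\|e\|_{\Sigma_t}/\eta$ for all $z$ and $e$. The Hessian is symmetric, so the same bound holds for $e^\top\nabla^2F\,z$. Take $z=v-v'$ and integrate along the segment from $v'$ to $v$. $\square$

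### A.4 The routines Opt and Span, and the proof of Lemma 6.4

If $f\in\mathcal L$ and $Pf=Q_w$, then the one-step expectation of $f$ under rule $v$ is $w^\top\psi_{t,v}$, which lies in $\mathcal L$. Thus $\mathcal L$ is closed under expectations along any sequence of rules. Put $K=\kappa/\eta$ and $W=KB$.

**The good event** Let $\mathbb E_x^0$ denote expectation under the baseline from $x$. We require two properties.

- (E1) In each batch $t$, for all $i<j\le t$, $x\in\mathcal C_i$ and $\|v\|_2\le W$, the empirical mean of $\psi_{j,v}(s_j)$ is within $\zeta$ of $\mathbb E^0_x\psi_{j,v}(s_j)$ in Euclidean norm.
- (E2) Each policy rolled out in iteration $t$ ends in a state covered by $\mathcal C_t$ with probability at least $1-\zeta$.

Batch $t$ plays no part in choosing $\mathcal C_0,\dots,\mathcal C_t$. Given these sets, its trajectories are independent baseline trajectories. By Lemma 6.3, $\psi_{j,v}$ is $\sqrt{D+1}/\eta$-Lipschitz in $v$. Hoeffding's inequality and a net therefore give (E1).

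For (E2), reveal the endpoints in the order in which Cover scans them. The covered set only grows. If (E2) fails for a policy, each of its $m$ endpoints had conditional probability above $\zeta$ of enlarging the coreset, yet at most $D$ did. When $m\zeta\ge2D$, the Azuma–Hoeffding inequality bounds the probability of this by $e^{-m\zeta^2/2}$.

There are at most $ND^2$ such policies, as shown below, and $D=O(d\ell\ln\kappa)\le\kappa^2$. So some $m=\kappa^{O(\ell)}\ln(2/\delta)$ makes both properties hold with probability at least $1-\delta$. We assume them from now on.

**Evaluation** Fix $t$, a unit vector $u$, and a policy $\pi$ with rules $v_0,\dots,v_t$ of norm at most $W$. For a pair $x$ at depth $i\le t$, let $\mu^\pi(x)=\mathbb E_x^\pi\phi(s_t,a_t)$. Then $u^\top\mu^\pi(x)=Q_{q_i}(x)$, where $q_t=u$ and $\|q_i\|_2\le B$.

Put $y_j=\psi_{j,v_j}-\psi_{j,0}$. Telescoping along the baseline gives, for $i<t$,
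$$Q_{q_i}(x)=\mathbb E_x^0\Big[u^\top\psi_{t,0}(s_t)+\sum_{j=i+1}^tq_j^\top y_j(s_j)\Big]. \tag{A.2}$$
The *evaluation program* finds $\hat q_0,\dots,\hat q_{t-1}$ of norm at most $B$, with $\hat q_t=u$, that satisfy the batch-$t$ empirical version of (A.2) within $3NB\zeta$ on every $\mathcal C_i$. This program is convex. By (E1), the true vectors are feasible. Outside the good event, an infeasible program returns zeros.

Substitute a solution into the exact equation (A.2). The right side is linear in $\phi$ and bounded by $3NB$. So the left side minus the right side equals $Q_{\rho_i}$ for some $\|\rho_i\|_2\le4NB^2$, and $|Q_{\rho_i}|\le6NB\zeta$ on $\mathcal C_i$. Hence
$$\|\rho_i\|_{\Sigma_i}\le\bar\rho:=10NB^2\sqrt D\,\zeta .$$

Define $Z_i(s)=\mathbb E^0[\sum_{j=i}^t(\hat q_j-q_j)^\top y_j(s_j)\mid s_i=s]$, so that $Z_t=0$. Subtracting (A.2) gives
$$Q_{\hat q_i-q_i}=Q_{\rho_i}+PZ_{i+1}. \tag{A.3}$$
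For any $e$, the number $e^\top y_i(s)$ is the mean of $Q_e(s,\cdot)$ under rule $v_i$ minus its mean under rule $0$. Inserting (A.3) into the definition of $Z_i$, the baseline terms cancel:
$$Z_i(s)=\rho_i^\top y_i(s)+\mathbb E^\pi[Z_{i+1}(s_{i+1})\mid s_i=s].$$
Lemma 6.3 now gives $\|Z_i\|_\infty\le NW\bar\rho/\eta$. Our parameters satisfy $4NW\bar\rho/\eta\le\kappa^5\zeta/\eta^2=\eta/\kappa$. So (A.3) and Lemma 6.3 imply
$$|Q_{\hat q_i-q_i}|\le\eta/\kappa\ \text{ on }\mathcal C_i,\qquad|(\hat q_i-q_i)^\top(\psi_{i,v}-\psi_{i,v'})|\le\eta/\kappa\ \text{ everywhere}, \tag{A.4}$$
for all $v,v'$ of norm at most $W$.

For $x\in\mathcal C_i$, run the program with $u$ equal to each basis vector, and project the vector of the $d$ estimates onto the unit ball. This gives $\hat\mu^\pi(x)$ with $\|\hat\mu^\pi(x)-\mu^\pi(x)\|_2\le\eta$.

**Optimization** The routine $\text{Opt}_t(u)$ starts with all rules equal to zero. For $i=t,\dots,0$, it solves the evaluation program and sets $v_i=K\hat q_i$. The function $Q_{q_i}$ depends only on the later rules, which are already final.

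For $\|v'\|_2\le B$, the monotonicity in Lemma 6.3 gives $\hat q_i^\top(\psi_{i,v'}-\psi_{i,v_i})\le2B/K$. With (A.4), we get $q_i^\top(\psi_{i,v'}-\psi_{i,v_i})\le3B\eta/\kappa$ at every state. Sum these advantages along a tame policy $\pi'$, over at most $N+1$ steps. From any starting pair or state, this yields
$$u^\top\mu^{\pi'}\le u^\top\mu^{\text{Opt}_t(u)}+\eta. \tag{A.5}$$
This proves the first assertion of Lemma 6.4.

**Spanning** The routine $\text{Span}_t(x)$ starts with $\Gamma=\eta^2I$. For each of the $2d$ signed vectors $u$ in an orthonormal eigenbasis of $\Gamma$, it computes $\pi=\text{Opt}_t(u)$ and $\hat\mu=\hat\mu^\pi(x)$. If $u^\top\hat\mu>\|u\|_\Gamma$, it records $\pi$, adds $\hat\mu\hat\mu^\top$ to $\Gamma$, and begins a new scan. When a scan adds nothing, it returns the recorded policies.

Each addition has $\|\hat\mu\|_{\Gamma^{-1}}>1$, and $\eta\ge\zeta$. By Lemma 5.1, there are at most $D$ additions. At termination, (A.5) gives $|u^\top\mu^{\pi'}(x)|\le\|u\|_\Gamma+2\eta\le3\|u\|_\Gamma$ for each eigenvector $u$ and each tame $\pi'$. Hence
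$$\|\mu^{\pi'}(x)\|_{\Gamma^{-1}}\le3\sqrt d. \tag{A.6}$$

**One hop** Take $t,f,\alpha,\pi$ as in Lemma 6.4, and write $Pf=Q_w$ with $\|w\|_2\le B$. Fix $x\in\mathcal C_{g(t)}$ and consider $\text{Span}_{t-1}(x)$. By (E2), each recorded vector satisfies $|w^\top\hat\mu|\le\alpha+\zeta+B\eta$. Therefore $\|w\|_\Gamma\le\sqrt D(\alpha+3B\eta)$, and (A.6) gives
$$|\mathbb E_x^\pi f(s_t)|=|w^\top\mu^\pi(x)|\le3\sqrt{dD}\,(\alpha+3B\eta).$$
As a function of an arbitrary pair $x$, this expectation equals $Q_{w'}$ for some $\|w'\|_2\le B$. At a state covered by $\mathcal C_{g(t)}$, it follows that
$$|f'|\le\|w'\|_{\Sigma_{g(t)}}\le3\sqrt d\,D(\alpha+3B\eta)+B\zeta\le\kappa^3(\alpha+4B\eta).\qquad\square$$

### A.5 Proof of Theorem 5.4

The optimal action values for (4.1) lie in $[0,1]$. By completeness, they equal $Q_{w_t^*}$ with $\|w_t^*\|_2\le B$. Let $\pi^\circ$ be the tame policy with rules $w_t^*$. Its suboptimality is $\sum_{t=0}^N\mathbb E^{\pi^\circ}\Delta_t(s_t)$, where
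$$\Delta_t=U_{w_t^*}-(w_t^*)^\top\psi_{t,w_t^*}\in\mathcal L,\qquad0\le\Delta_t\le1 .$$

At a state covered by $\mathcal C_t$, the noise changes each action value by at most $\|\xi\|_{\Sigma_t}$. So $\Delta_t\le2\,\mathbb E\|\xi\|_{\Sigma_t}\le2\eta\sqrt d$ there. Apply Lemma 6.4 along $t,g(t),g(g(t)),\dots,0$, which takes at most $\ell$ hops. Since $s_0$ is covered by $\mathcal C_0$,
$$\mathbb E^{\pi^\circ}\Delta_t(s_t)\le\kappa^{3\ell}(2\sqrt d+8B)\eta=(2\sqrt d+8B)/\kappa^2 .$$
The output is within $\eta$ of $\pi^\circ$. Its suboptimality for (4.1) is thus at most $(N+1)(2\sqrt d+8B)/\kappa^2+\eta\le\varepsilon/(2H)$.

Iteration $t$ takes $t-g(t)+1$ rounds and at most one restart. At most $N/k^i$ values of $t$ have their last nonzero digit in position $i$, and each has $t-g(t)<k^{i+1}$. The total number of rounds is therefore at most $N(\ell k+1)$. The number of queries is $O(mD^2N^3)$. $\square$

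### A.6 Proof of Theorem 5.3

**Mass MDPs** Take a finite set of nodes, each either *controlled* or *passive*. Assign distinct basis vectors $e_{z,1},e_{z,2}$ to a controlled node $z$, and a single basis vector $e_{z,1}=e_{z,2}$ to a passive one. Fix a substochastic transition rule and a reward on the nodes, with actions mattering only at controlled nodes.

Each state $s$ carries masses $\omega_z(s)\ge0$ of total at most $1$, with at most one controlled node in their support. Set $\phi(s,a)=\sum_z\omega_z(s)e_{z,a}$. We require the mean reward and the mean next masses to follow the rule on the nodes, so both are linear in $\phi$. Only one node's term depends on the action, so
$$U_v(s)=\sum_z\omega_z(s)\max_av^\top e_{z,a}.$$
Hence $PU_v$ is linear.

Add an unreachable copy of the finite MDP itself, consisting of unit masses and a zero-mass sink. Every basis vector in use is then a feature, so the MDP is $\sqrt d$-complete.

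**Parts (a) and (b)** The first action selects one of two passive chains with nodes $0,\dots,k_0$. This uses $2k_0+4\le d$ coordinates. At each step, a fraction $p$ of the mass at each nonfinal node advances, deterministically. The final nodes are absorbing. Rewards are Bernoulli, with mean equal to the mass at the final node of one secret chain.

Let $T=\lfloor H\rfloor$ and $p=k_0/T$. After $t$ steps in a chain, the final mass is $\Pr(\mathrm{Bin}(t,p)\ge k_0)$. This is at most $(et/T)^{k_0}$. For $t\ge T$ it is at least $1/2$, because an integer mean of a binomial is a median. So $V^*(s_0)\ge\gamma^{T+1}H/2\ge H/16$, and an $\varepsilon$-optimal policy must select the secret chain with probability above $1/2$.

Queries made within $L$ rounds have depth below $L$. Each of the two instances can therefore be coupled with a simulator that returns only zero rewards, with failure probability at most $n(eL/T)^{k_0}$. No output is correct for both instances. Thus $3/2\le1+2n(eL/T)^{k_0}$, which is the query bound in (b).

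For $p=1$, the MDP is tabular, so it also has $\mathcal I=0$ with $b=H\sqrt d$. If $L\le k_0$, no reward is ever seen. This proves (a) and the remaining claim of (b).

**Part (c): construction** Let
$$M=\lceil8\ln(10n)\rceil,\qquad\tau=1/(10n),\qquad q=\lfloor\min\{d,H\}/(2M^2)\rfloor .$$
We may assume $q\ge1$, since otherwise the claim is trivial. Draw independent uniform keys $\theta_1,\dots,\theta_q\in\{1,2\}^M$.

A state of stage $i$ is $(i,z,a_{1:j})$, with rational $z\in[0,1]$ and $0\le j\le M$. It places mass $z/M$ on the passive node $(i,j,l,a_l)$ for each $l\le j$. If $j<M$, it also places mass $z(M-j)/M$ on a controlled node $(i,j)$. The initial state is $(1,1,\emptyset)$.

For $j<M$, the action taken is appended to $a_{1:j}$. On the nodes, this moves a fraction $1/(M-j)$ of the controlled mass to a new passive node, and advances all other mass unchanged.

A state with $j=M$ is a *gate*. Let $A$ be the fraction of positions where $a_{1:M}$ agrees with $\theta_i$. The next state is $(i+1,z',\emptyset)$, where:

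- if $z\ge\tau$, then $z'=zA$;
- if $z<\tau$, then $z'=1$ with probability $zA$, and $z'=0$ otherwise.

In both cases, in the mean, the nodes that match the key forward their mass and the others lose it. A state of stage $q+1$ is absorbing, has mass $z$ on a goal node, and pays reward $z$. All other rewards are zero.

This is a mass MDP with $q(M^2+3M)+1\le d$ coordinates, and its features do not depend on the keys. Playing the keys gives $V^*(s_0)=\gamma^{q(M+1)}H\ge H/4$.

**Part (c): analysis** Replace the simulator by one that always returns $z'=0$ when $z<\tau$. This changes the run with probability at most $n\tau=0.1$.

Say that key $i$ becomes *exposed* at the first query to a stage-$i$ gate with $z\ge\tau$. Keys are exposed in order. Given the transcript, the unexposed keys remain independent and uniform. At most $n$ gates are ever generated. By Hoeffding's inequality, except with probability $ne^{-M/8}\le0.1$, every gate generated before the exposure of its key has $A\le3/4$. Assume this event.

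The restarts split the run into at most $J+1$ passes of nondecreasing depth. All gates of a stage have the same depth. So once a pass exposes a key, it generates no further gate of that stage.

Suppose $i$ keys were exposed before a given pass. During that pass, positive mass can leave a stage beyond $i$ only through a gate generated before its key was exposed. By induction on $j$, all states of stage $i+1+j$ have $z\le(3/4)^j$ until the pass ends. Exposure needs $z\ge\tau$, so the pass exposes at most $1+\log_{4/3}(10n)\le M$ keys.

If $(J+1)M<q$, the last key is therefore never exposed. Whenever it is unexposed, it is uniform given the returned policy and the other keys. The law of that policy's actions $a_{1:M}$ in stage $q$ does not depend on $\theta_q$, and its value is at most
$$V^*(s_0)\cdot\frac1M\sum_{l=1}^M\Pr(a_l=\theta_{q,l}\mid\theta_q).$$
The summands are independent, lie in $[0,1]$, and have mean $1/2$. Except with probability $e^{-M/8}\le0.1$, the policy thus loses at least $V^*(s_0)/4>\varepsilon$.

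The planner then succeeds with probability at most $0.3$ over the random keys, a contradiction. Hence $J+1\ge q/M$, which proves (c). $\square$

## B Auxiliary Lemma

The following combines the global optimism of Zanette et al. [2020] with the rollout check of Hao et al. [2022]. We make no claim about its running time.

**Lemma B.1.** In a $B$-complete MDP, an $\varepsilon$-optimal policy can be found with probability at least $1-\delta$ using polynomially many queries and $\widetilde O(d)$ restarts.

*Proof.* Use objective (4.1) and a single coreset that initially covers $s_0$, with $\lambda=\zeta^2$ for a $\zeta$ chosen below. Repeat the following loop.

1. Query each core pair $m$ times, in order of depth, to form an empirical kernel $\hat P$.
2. Maximize $U_{w_0}(s_0)$ subject to $w_N=u_\star$, $\|w_t\|_2\le B$, and $|Q_{w_t}-\hat PU_{w_{t+1}}|\le\zeta$ on the coreset.
3. Run $m$ parallel rollouts of the greedy policy and apply Cover to their states. If the coreset is unchanged, return this policy.

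There are at most $D+1$ loops, each with at most two restarts. For polynomial $m$, two facts hold with probability at least $1-\delta$. First, by Hoeffding's inequality and a net, $|(\hat P-P)U_v|\le\zeta$ on every coreset for all $\|v\|_2\le B$. Second, the returned policy meets an uncovered state with probability at most $\zeta$.

By the first fact, $(w_t^*)$ is feasible, so $U_{w_0}(s_0)$ is at least the optimal value. Each residual $Q_{w_t}-PU_{w_{t+1}}$ is bounded by $2B$, has a parameter of norm at most $2B^2$, and is at most $2\zeta$ in absolute value on the coreset. It is therefore at most $2\zeta(B^2+\sqrt D)$ at covered states. Telescoping along the returned policy bounds its loss by $2N\zeta(B^2+\sqrt D+B)$. An inverse-polynomial $\zeta$ makes this at most $\varepsilon/(2H)$, with $D=\widetilde O(d)$. $\square$
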